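# The motion of a generic interface determines a two-phase Navier–Stokes flow without surface tension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed neural networks (PINNs) are used to reconstruct two-phase flows from the observed motion of the interface. We ask whether this motion determines the flow. We consider two incompressible viscous fluids in two or three dimensions, with known densities and viscosities, an analytic body force and no surface tension. We prove that two piecewise $C^8$ flows with the same interface motion coincide unless the interface contains real-analytic arcs. No initial or boundary condition is imposed, and the observation window may be arbitrarily small in space and time. For a drop moving under gravity in a smooth container, we prove that uniqueness holds throughout the life of the smooth solution for a residual set of smooth initial shapes. For such flows, near-minimizers of a Sobolev-regularized PINN loss converge without initial, boundary or pressure data. In contrast, an analytic interface motion never determines the flow locally.

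## 1. Introduction

In experiments with drops and bubbles, the interface is much easier to record than the velocity or the pressure. This is one reason for applying PINNs to two-phase flow. Buhendwa, Adami and Adams [2] computed velocity and pressure fields from interface positions, and moving three-dimensional interfaces can now be extracted from a few camera views [3].

Zhai, Sun, Xie, Zhu and Zhang [1] developed a piecewise PINN method and a velocity error estimate for sharp interfaces. They treat two cases, in which the interface motion is either prescribed or driven by the solution. Their loss requires the initial and boundary velocities, and their high-contrast experiments also use exact pressure values on the interface. A recorded interface belongs to both of their cases at once: its motion is given, and it moves with the fluid. This raises the question whether the motion can replace all the other data.

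Existing uniqueness theorems need more information. Unique continuation for the Navier–Stokes equations [5, 6] starts from the velocity on an open set, or from the velocity and the traction on a hypersurface. In dimension $d$ the latter are $2d$ scalar functions. An interface motion supplies only one of them, the normal velocity. The reconstruction in [4] uses a whole diffusing scalar field together with velocity measurements along a curve. To our knowledge, no uniqueness theorem is available for the interface motion alone.

In this paper we answer the question for fluids without surface tension, with arbitrary known densities and viscosities and an analytic body force.

1. If two different piecewise $C^8$ flows have the same interface motion, then analytic arcs pass through an open dense part of the interface (Theorem 4.1).
2. For a drop under gravity in a smooth no-slip container, a generic smooth initial shape excludes this alternative on every time interval (Theorem 5.1). Any small patch of the interface, observed for any short time, then determines the flow around it.
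3. For smooth flows satisfying the criterion of Theorem 4.1, near-minimizers of a regularized PINN loss built from the interface motion alone converge to the flow (Theorem 4.6).

The exception in the first statement cannot be removed (Section 6).

The principle that non-uniqueness forces a boundary to be analytic goes back to Williams's work on the Pompeiu problem [7], and it also appears in scattering theory [8]. We borrow the partial hodograph transform from [9], the parameter trick from [10, 11], and a relabeling argument from [12]. The difficulty here is that an interface without surface tension has no smoothing mechanism, and the difference of two flows may vanish on it to any order. We show that only three orders need to be considered. Each gives a closed system that forces analyticity in a tangential direction.

Section 2 describes the model and Section 3 the PINN method. Uniqueness and convergence are proved in Section 4, and genericity in Section 5. Section 6 gives examples of non-uniqueness, and Section 7 concludes.

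We write $[\,\cdot\,]$ for the jump across the interface and $e_1,\dots,e_d$ for the standard basis. Superscripts denote vector components, and $A\lesssim B$ means $A\le CB$.

## 2. Model description

Let $d\in\{2,3\}$, let $\Omega\subset\mathbb R^d$ be open and connected, let $I$ be an open interval, and put $Q=\Omega\times I$. The set $\Omega$ is an observation window and need not be the whole container.

The interface is a relatively closed $C^8$ hypersurface $S\subset Q$, and $Q\setminus S$ is the disjoint union of two open sets $Q_1,Q_2$. Near each of its points, after a rotation in $x$, the set $S$ is a graph $x_d=h(x',t)$ with $Q_1$ and $Q_2$ on opposite sides. Its time slice $\Gamma(t)$ has unit normal $n$ and normal speed $v_\Gamma$. A function is *piecewise $C^m$* if it is $C^m$ in $(x,t)$ up to $S$ from each side.

On $Q_i$ the density and viscosity are positive constants $\rho=\rho_i$ and $\mu=\mu_i$. The force is $f=f_i$, where $f_1,f_2$ are real-analytic on $Q$. Gravity, $f_i=\rho_i g$, is the main example. Put $\sigma(v,p)=-p\,\mathrm{Id}+2\mu Dv$, where $Dv$ is the symmetric gradient.

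A *flow with interface $S$* is a piecewise $C^8$ pair $(v,p)$ such that
$$
\begin{aligned}
\rho(\partial_tv+v\cdot\nabla v)-\operatorname{div}\sigma(v,p)=f,\qquad \operatorname{div}v&=0 &&\text{in }Q_1\cup Q_2,\\
[v]=0,\qquad [\sigma(v,p)]n=0,\qquad v\cdot n&=v_\Gamma &&\text{on }S.
\end{aligned}\tag{2.1}
$$
There are no initial or boundary conditions.

An *analytic arc* is the image of a real-analytic map $c:(-1,1)\to\mathbb R^d$ with $c'\ne0$. Our criterion involves only the observed motion.

**Condition (N).** There is an open set $B\subset\Omega$ such that $\Gamma(t)\cap B$ is nonempty for all $t\in I$ and contains no analytic arc for a dense set of $t\in I$.

## 3. PINNs/meshfree method

As in [1], we use one network $\mathcal U_i=(\mathcal V_i,\mathcal P_i)$ for each phase. We take $\tanh$ networks with one hidden layer.

Let $\mathcal F_{\mathcal L_i}$ be the mean square, over training points in $Q_i$, of the residuals in the first line of (2.1). Let $\mathcal F_\Gamma$ be the mean square, over training points on $S$, of
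$$
\mathcal V_1-\mathcal V_2,\qquad \big(\sigma_1(\mathcal U_1)-\sigma_2(\mathcal U_2)\big)n,\qquad \mathcal V_2\cdot n-v_\Gamma .
$$
For $\varepsilon>0$ define
$$
\mathcal F=\mathcal F_{\mathcal L_1}+\mathcal F_{\mathcal L_2}+\mathcal F_\Gamma+\varepsilon\sum_{i=1}^2\|\mathcal U_i\|_{H^{11}(Q)}^2 .\tag{3.1}
$$
Compared with [1], the initial, boundary and observation terms are absent. We have added the kinematic residual and a Sobolev penalty of the kind studied in [13]. The exponents $8$ and $11$ have not been optimized.

## 4. Uniqueness and convergence analysis

**Theorem 4.1.** *Let $(v,p)$ and $(\tilde v,\tilde p)$ be flows with the same interface $S$, and let $I'=\{t\in I: v(\cdot,t)\not\equiv\tilde v(\cdot,t)\}$. There is a relatively open dense subset of $S\cap(\Omega\times I')$ such that, for each of its points $(x,t)$, an analytic arc contained in $\Gamma(t)$ passes through $x$.*

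*In particular, if (N) holds, then $v=\tilde v$ in $Q$ and $p-\tilde p$ is a function of $t$ alone.*

We use the following unique continuation property. It follows from the Corollary to Theorem 2 in [6], applied to the region between two balls; see also [5].

**(UC)** Let $B'\Subset B''$ be balls and $J$ an interval. On $B''\times J$, let $a,b\in W^{2,\infty}$, and let $w,\partial_tw,\nabla w,\nabla^2w,\pi,\nabla\pi\in L^2$ satisfy
$$
\partial_tw-\nu_0\Delta w+a\cdot\nabla w+w\cdot\nabla b+\nabla\pi=0,\qquad\operatorname{div}w=0,
$$
with a constant $\nu_0>0$. If $w=0$ on $B'\times J$, then $w=0$ on $B''\times J$.

### 4.1. Three alternatives

Put $w=v-\tilde v$, $W=\mu w$, $\pi=p-\tilde p$ and $\beta=\rho/\mu$. Then $w\cdot n=0$ on $S$, and in each phase
$$
\beta(\partial_tW+v\cdot\nabla W+W\cdot\nabla\tilde v)-\Delta W+\nabla\pi=0,\qquad\operatorname{div}W=0.\tag{4.1}
$$

**Lemma 4.2.** *If $w=0$ on a relatively open set $S_0\subset S$, then $W,\nabla W,\nabla^2W,\pi,\nabla\pi$ have no jump across $S_0$.*

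*Proof.* On each side $\nabla W=b\otimes n$ for some vector $b$, and $b\cdot n=0$ by incompressibility. The traction condition gives $[b]=[\pi]n$. Hence $[b]=0$ and $[\pi]=0$.

It follows that $[\nabla^2W]=c\otimes n\otimes n$ for some vector $c$, and that $[\nabla\pi]$ is parallel to $n$. From $\nabla\operatorname{div}W=0$ we get $c\cdot n=0$. The field $\partial_t+v\cdot\nabla$ is tangent to $S$, so (4.1) reduces to $\Delta W=\nabla\pi$ on both sides of $S_0$. Thus $c=[\nabla\pi]$, and both vanish. ∎

**Lemma 4.3.** *The points of $S\cap(\Omega\times I')$ at which one of the following holds form a relatively open dense subset.*

- **(A)** $w\ne0$.
- **(B)** *$W=0$ on $S$ near the point, and $\nabla W\ne0$ at the point.*
- **(C)** *$W=0$ and $\nabla W=0$ on $S$ near the point, and $\nabla^2W\ne0$ at the point.*

*Proof.* Each condition is open. If density fails, then $W,\nabla W,\nabla^2W$ vanish on $S$ near some $(x_0,t_0)$ with $t_0\in I'$. By (4.1), $\nabla\pi=0$ there. After subtracting a function of $t$, we also have $\pi=0$ there.

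Extend $(w,\pi)$ by zero from either phase across $S$, and extend that phase's coefficients as $C^8$ functions. Property (UC) shows that $w=0$ near $(x_0,t_0)$.

Let $Z$ be the set of $x\in\Omega$ such that $w$ vanishes near $(x,t_0)$. It is open and nonempty. Let $x\in\overline Z\cap\Omega$. If $x\notin\Gamma(t_0)$, then $x\in Z$ by (UC).

If $x\in\Gamma(t_0)$, take a graph neighborhood of $(x,t_0)$. On one side, $w$ vanishes in a small cylinder. Applying (UC) along chains of balls, at each time near $t_0$, shows that $w$ vanishes on that side near $(x,t_0)$. By Lemma 4.2, the argument given at $(x_0,t_0)$ applies at $(x,t_0)$, so $x\in Z$.

Hence $Z=\Omega$, which contradicts $t_0\in I'$. ∎

### 4.2. Linear estimates

Write $y=(y',y_d)$ and let the interface be $\{y_d=0\}$. Derivatives are taken on each side unless stated otherwise. A hat denotes the Fourier transform in $(t,y')$, with dual variables $(\tau,k)$, and $\|\cdot\|$ is the $L^2$ norm in $y_d$. Put $\lambda=(1+|\tau|+|k|^2)^{1/2}$.

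Define Hilbert spaces $H_j$, $j=0,1,2$, and a space $\mathbb T$ on $\{y_d=0\}$, by
$$
\|u\|_j^2=\sum_{l\le j}\int\lambda^{2(3+j-l)}\|\partial_d^l\hat u\|^2\,d\tau\,dk,\qquad
\|u\|_{\mathbb T}^2=\int\lambda^7|\hat u|^2\,d\tau\,dk .
$$
Let $H_{-1}$ consist of the distributions that the multiplier $\lambda^3$ maps into $L^2(\mathbb R;H^{-1}(\mathbb R^d))$.

The maps $\nabla:H_{j+1}\to H_j$ for $j=0,1$, the map $\partial_t:H_2\to H_0$, the one-sided traces $H_1\to\mathbb T$, and the distributional divergence $H_0\to H_{-1}$ are bounded. Compactly supported piecewise $C^5$ functions lie in $H_2$.

Since $\lambda^{-3}\in L^2(d\tau\,dk)$ for $d\le3$,
$$
\int\|\hat u\|\,d\tau\,dk\lesssim\|u\|_0,\qquad\int\sup_{y_d}|\hat u|\,d\tau\,dk\lesssim\|u\|_1 .
$$
The weight $\lambda$ is subadditive. Young's inequality and the Leibniz rule therefore show that $H_1$, $H_2$ and $\mathbb T$ are algebras, and that $H_1\cdot H_0\subset H_0$.

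Let $K$ be the closed unit ball of $\mathbb R^{d+1}$. Let $\chi$ be a cutoff equal to $1$ near $K$ and supported in $2K$. If $u$ is supported in $K$, then $u=\chi\int_0^4\partial_1u(\cdot-se_1)\,ds$, so
$$
\|u\|_j\lesssim\|\partial_1u\|_j .\tag{4.2}
$$
Finally, with their natural Hilbert norms, put
$$
\mathbb U=\{u\in H_2:[u]=0\},\quad
\mathbb P=\{P:P,\nabla P\in H_0,\ [P]\in\mathbb T\},\quad
\mathbb G=\{u\in H_1:\partial_tu\in H_{-1}\}.
$$

**Lemma 4.4.** *The following estimates hold for functions supported in $K$.*

(a) *If $(V,P)\in\mathbb U\times\mathbb P$ and*
$$
F_1=\rho\partial_tV-\operatorname{div}\sigma(V,P),\qquad F_2=\operatorname{div}V,\qquad F_3=[\sigma(V,P)]e_d,
$$
*then $\|V\|_2+\|P\|_{\mathbb P}\lesssim\|F_1\|_0+\|F_2\|_{\mathbb G}+\|F_3\|_{\mathbb T}$.*

(b) *If $\xi\in\mathbb U$ and $[\partial_d\xi]=0$, then $\|\xi\|_2\lesssim\|\beta\partial_t\xi-\Delta\xi\|_0$.*

(c) *If $\Pi\in\mathbb P$ and $[\Pi]=0$, then $\|\Pi\|_{\mathbb P}\lesssim\|\Delta\Pi\|_{-1}$, where $\Delta$ is distributional.*

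*Proof.* (a) Fix $(\tau,k)$ with $k\neq0$. Write $\nabla=(ik,\partial_d)$ and $\lambda_0^2=|\tau|+|k|^2$. Solve $\Delta\varphi=\hat F_2$ on the whole line. Then $|k|\|\nabla\varphi\|+\|\nabla^2\varphi\|\lesssim\|\hat F_2\|$. Put
$$
\mathcal D=\|\hat F_1\|+\lambda\|\hat F_2\|+\|\partial_d\hat F_2\|+|\tau|\|\nabla\varphi\|+\lambda^{1/2}|\hat F_3| .
$$
The function $F_2$ has compact support and zero spatial mean. For each $\tau$, its full spatial Fourier transform therefore vanishes at $0$, and its Lipschitz constant on the unit ball is bounded by a multiple of its $H^{-1}$ norm. This controls the low frequencies of $\nabla\varphi$ and gives
$$
\int\lambda^6\mathcal D^2\,d\tau\,dk\lesssim\|F_1\|_0^2+\|F_2\|_{\mathbb G}^2+\|F_3\|_{\mathbb T}^2 .
$$

For $Z\in H^1(\mathbb R)^d$, integration by parts gives
$$
i\tau(\rho\hat V,Z)+2(\mu D\hat V,DZ)-(\hat P,\operatorname{div}Z)=(\hat F_1,Z)-\hat F_3\cdot\overline{Z(0)} .\tag{4.3}
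$$
First take $Z=\hat V-\nabla\varphi$. Then $\operatorname{div}Z=0$ and $2\|DZ\|^2=\|\nabla Z\|^2$. With $m^2=|\tau|\|Z\|^2+\|\nabla Z\|^2$, we have $\lambda_0\|Z\|+\lambda_0^{1/2}|Z(0)|\lesssim m$. The real and imaginary parts of (4.3) give $m^2\lesssim\mathcal Dm/\lambda_0$. Hence
$$
\lambda_0^2\|\hat V\|+\lambda_0\|\partial_d\hat V\|\lesssim\mathcal D .
$$

Next take $Z=\nabla\psi$, where $\Delta\psi=\hat P$. Since $|k|\|Z\|+\|\nabla Z\|+|k|^{1/2}|Z(0)|\lesssim\|\hat P\|$, we obtain $|k|\|\hat P\|\lesssim\mathcal D$.

The divergence equation now bounds $\partial_d^2\hat V^d$. The last momentum equation bounds $\partial_d\hat P$, and the others bound $\partial_d^2\hat V^j$ for $j<d$. Multiply by $\lambda^3$, square and integrate. Inequality (4.2) supplies the lower-order terms, and the normal component of $F_3$ bounds $[P]$.

(b) Test with $\hat\xi$ and take real and imaginary parts. This bounds $\lambda_0^2\|\hat\xi\|+\lambda_0\|\partial_d\hat\xi\|$. The equation then bounds $\partial_d^2\hat\xi$, and (4.2) applies.

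(c) Testing with $\lambda^6\hat\Pi$ gives $\|\nabla\Pi\|_0^2\lesssim\|\Delta\Pi\|_{-1}\|\Pi\|_{\mathbb P}$. Apply (4.2). ∎

### 4.3. Analyticity

**Proposition 4.5.** *If (A), (B) or (C) holds at $(x_0,t_0)\in S$, then $\Gamma(t_0)$ contains an analytic arc through $x_0$.*

*Proof.* Move the point to the origin and rotate so that $n(0)=e_d$.

**Step 1: a chart determined by the two flows.** We construct a continuous, piecewise $C^7$ chart $x=X(y,t)$. It maps $\{y_d=0\}$ into $\Gamma(t)$, with $X(0)=0$ and $\nabla X(0)=\mathrm{Id}$ on both sides.

*Case (A).* Rotate so that $w(0)$ is a multiple of $e_1$. Define $X$ by
$$
\partial_1X=(w/w^1)(X,t),\qquad X=(y',\,y_d+h(y',t))\quad\text{on }\{y_1=0\}.
$$
The field $w$ is continuous, piecewise $C^8$ and tangent to $\Gamma(t)$. Hence $X$ has the stated properties, and $X^1=y_1$.

*Cases (B) and (C).* By incompressibility, we may rotate so that, for some $\kappa\ne0$,
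$$
\nabla W(0)=\kappa\,e_1\otimes e_d\ \text{ in (B)},\qquad\nabla^2W(0)=\kappa\,e_1\otimes e_d\otimes e_d\ \text{ in (C)}.
$$
Put $G=W^1/\kappa$ in (B) and $G=(\partial_dW^1-\partial_1W^d)/\kappa$ in (C). Then $G=0$ on $S$ and $\nabla G(0)=e_d$. By Lemma 4.2, $\nabla G$ is continuous.

Define $X=(y',X^d)$ by $G(X,t)=y_d$. This chart also satisfies $[\partial_dX]=0$. Equation (4.1) gives
$$
\beta(\partial_tG+v\cdot\nabla G)-\Delta G+R=0,
$$
where
$$
\kappa R=\begin{cases}\beta\,W\cdot\nabla\tilde v^1+\partial_1\pi&\text{in (B)},\\[2pt]
\beta\big(\partial_dv\cdot\nabla W^1-\partial_1v\cdot\nabla W^d+\partial_d(W\cdot\nabla\tilde v^1)-\partial_1(W\cdot\nabla\tilde v^d)\big)&\text{in (C)}.\end{cases}
$$
In (B) we also use $\Delta\pi=-\rho\operatorname{tr}\big((\nabla v)^2-(\nabla\tilde v)^2\big)$. By Lemma 4.2 this holds in distributions across $S$.

**Step 2: the rescaled system.** For small $r>0$ put $X_r(y,t)=r^{-1}X(ry,r^2t)$ and
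$$
(V_r,P_r,\tilde V_r,\tilde P_r,\Pi_r)(y,t)=(v,rp,\tilde v,r\tilde p,\pi)\big(rX_r(y,t),r^2t\big).
$$
In the piecewise $C^7$ norm on $2K$,
$$
X_r-y,\quad V_r-v(0),\quad\tilde V_r-\tilde v(0),\quad P_r,\quad\tilde P_r,\quad\Pi_r-\pi(0)\quad\text{are }O(r).\tag{4.4}
$$

From now on $X$ denotes a variable chart. Write $J=\det\nabla X$ and $\nabla^X=(\nabla X)^{-T}\nabla$. Let $\operatorname{div}^X$ and $\sigma^X$ be formed with $\nabla^X$. With $X=X_r$, both rescaled flows solve
$$
\begin{gathered}
\rho\big(\partial_tV+(rV-\partial_tX)\cdot\nabla^XV\big)-\operatorname{div}^X\sigma^X(V,P)-r^2f(rX,r^2t)=0,\\
J\operatorname{div}^XV=0,\qquad[\sigma^X(V,P)]\operatorname{cof}(\nabla X)e_d=0 .
\end{gathered}\tag{4.5}
$$
In (A) we add
$$
\partial_1X^j-\frac{V^j-\tilde V^j}{V^1-\tilde V^1}\,\partial_1X^1=0,\qquad j=2,\dots,d.\tag{4.6}
$$
In (B) and (C) we add the equation for $G$. With $\nu=\nabla^Xy_d$, it reads
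$$
\beta(rV-\partial_tX)\cdot\nu-\operatorname{div}^X\nu+R_r=0.\tag{4.7}
$$
Here $R_r$ is $R$ formed with $\nabla^X,V,\tilde V,\Pi$, with an additional factor $r^{-1}$ in (C). In (B) we treat $\Pi$ as an independent unknown and add the distributional equation
$$
\operatorname{div}\big(J(\nabla X)^{-1}\nabla^X\Pi\big)+\rho J\operatorname{tr}\big((\nabla^XV)^2-(\nabla^X\tilde V)^2\big)=0.\tag{4.8}
$$

**Step 3: an analytic map.** Fix $\vartheta\in C_c^\infty(\operatorname{int}K)$ with $\vartheta(0)=1$. For a real parameter $a$, substitute
$$
X=X_r+a\vartheta e_1+\xi,\qquad V=V_r+\delta V,\qquad P=P_r+\delta P,
$$
and likewise for the other unknowns. Let $z$ collect $\xi$ and the other increments, all supported in $K$. We take the velocity increments in $\mathbb U$, the pressure increments in $\mathbb P$, and $\delta\Pi\in\mathbb P$ with $[\delta\Pi]=0$.

In (A) we require $\xi^1=0$ and $\xi,\partial_1\xi\in\mathbb U$. In (B) and (C) we require $\xi=\xi^de_d\in\mathbb U$ and $[\partial_d\xi]=0$. In each case $z$ ranges over a Hilbert space.

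Let $\Phi(a,z)$ collect the left-hand sides of the equations. It is supported in $K$, and $\Phi(0,0)=0$. We measure the two copies of (4.5) in $H_0\times\mathbb G\times\mathbb T$, equation (4.6) in $H_2$, equation (4.7) in $H_0$, and equation (4.8) in $H_{-1}$.

We claim that $\Phi$ is analytic near $(0,0)$ for small $r$. Multiply the functions in (4.4) by $\chi$, which changes nothing near $K$. First spatial derivatives of $X,V,\tilde V$ then lie in the algebra $\mathbb R+H_1$. Their second derivatives, their time derivatives and the pressure gradients lie in $H_0$, and each term contains at most one such factor. The inverses and $f$ are given by convergent power series.

The product rules of Section 4.2 thus prove the claim, apart from the condition on $\partial_t$ in $\mathbb G$. For that condition, note that $J\operatorname{div}^XV$ is a sum of Jacobians $\det\nabla Y$, where $Y$ is $X$ with one component replaced by that of $V$. Since $[Y]=0$, Piola's identity gives
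$$
\partial_t\det\nabla Y=\operatorname{div}\big(\operatorname{cof}(\nabla Y)^T\partial_tY\big)
$$
in distributions across $\{y_d=0\}$. The field in parentheses is analytic with values in $H_0$, as required.

**Step 4: the derivative is bounded below.** Let $L=D_z\Phi(0,0)$. The constants in this step are independent of $r$.

If $r=0$, $V$ is constant and $P=0$, then (4.5) holds for every $X$. By (4.4), the linearization of (4.5) is therefore the operator of Lemma 4.4(a) plus an operator of norm $O(r)$. Similarly, the linearization of (4.8) is $\Delta\delta\Pi$ plus an operator of norm $O(r)$. If $z'$ denotes all the increments except $\xi$, Lemma 4.4(a) and (c) give
$$
\|z'\|\lesssim\|Lz\|+r\|z\| .
$$

The linearization of (4.6) is $\partial_1\xi$ plus terms bounded by $C\|z'\|+Cr\|z\|$. The linearization of (4.7) is $\Delta\xi^d-\beta\partial_t\xi^d$ plus terms with the same bound.

The factor $r^{-1}$ in (C) does not spoil this. In that case $v(0)=\tilde v(0)$, and $rR_r$ is a quadratic form in $(V-v(0),\tilde V-v(0))$ with coefficients depending on $X$. By (4.4), the derivative of $R_r$ is $O(1)$ in the velocities and $O(r)$ in $X$.

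Inequality (4.2) in (A), or Lemma 4.4(b) in (B) and (C), now gives
$$
\|\xi\|\lesssim\|Lz\|+\|z'\|+r\|z\| .
$$
Fix $r$ small enough that these two estimates imply $\|z\|\lesssim\|Lz\|$.

**Step 5: conclusion.** The operator $L^\dagger=(L^*L)^{-1}L^*$ is a bounded left inverse of $L$. By the analytic implicit function theorem, the solutions of $L^\dagger\Phi(a,z)=0$ near $(0,0)$ form the graph of an analytic function of $a$.

Compose all the rescaled functions with $(y,t)\mapsto(y+a\vartheta e_1,t)$. This map preserves $y_d$ and the lines parallel to $e_1$. The resulting functions still solve the system, because they describe the same two flows in another chart.

They have the form used in Step 3, with increments $z(a)$ that are continuous in $a$ and vanish at $a=0$. Hence $z(a)$ is analytic near $0$. Evaluation at the origin is continuous on $\mathbb U$, so $a\mapsto rX_r(ae_1,0)$ is analytic. This curve lies in $\Gamma(0)$ and has derivative $re_1$ at $a=0$. ∎

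*Proof of Theorem 4.1.* The first assertion follows from Lemma 4.3 and Proposition 4.5.

Suppose (N) holds and the open set $I'$ is nonempty. The open dense set then meets $B\times I'$. Hence $\Gamma(t)\cap B$ contains an analytic arc for all $t$ in some interval, contrary to (N). Thus $v=\tilde v$. Then $\nabla\pi=0$ and $[\pi]=0$, so $\pi$ depends only on $t$. ∎

**Remark.** Case (A) of Proposition 4.5 does not use that the two flows have the same densities, viscosities or analytic forces. Even when these are unknown, the motion determines the full velocity at each interface point that lies on no analytic arc in $\Gamma(t)$.

### 4.4. Convergence of the PINN method

**Theorem 4.6.** *Let $\Omega$ be a ball and $I$ a bounded interval. Suppose that $S$ is $C^\infty$, that $(v,p)$ is a piecewise $C^\infty$ flow, both on a neighborhood of $\overline Q$, and that (N) holds in $Q$. Let $\varepsilon_j\downarrow0$. Suppose the empirical measures of the three training sets converge weakly to measures with supports $\overline{Q_1}$, $\overline{Q_2}$ and $\overline S$.*

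*Then there are widths $m_j$ with the following property. Any networks of width $m_j$ whose loss (3.1), with $\varepsilon=\varepsilon_j$, is within $\varepsilon_j$ of the infimum satisfy*
$$
\mathcal V_i\to v\ \text{ in }C^8(\overline{Q_i}),\qquad\nabla\mathcal P_i\to\nabla p\ \text{ in }C^7(\overline{Q_i}),\qquad[\mathcal P]\to[p]\ \text{ uniformly on }S.
$$

*Proof.* Extend the solution in each phase smoothly to $\overline Q$. Networks with one hidden $\tanh$ layer are dense in $C^{11}(\overline Q)$ [18, Theorem 4.1]. Choose $m_j$ so that these extensions can be approximated within $\sqrt{\varepsilon_j}$. The infimum of (3.1) is then at most $C\varepsilon_j$.

The near-minimizers are therefore bounded in $H^{11}(Q)$, and their mean square residuals tend to zero. The embedding $H^{11}(Q)\subset C^8(\overline Q)$ is compact. Along a convergent subsequence the residuals converge uniformly, so their limits vanish on the supports of the limiting measures.

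Every subsequential limit is thus a flow with interface $S$, and Theorem 4.1 identifies it. ∎

## 5. Generic interfaces

In this section $\Omega$ is a bounded container with smooth connected boundary, $v=0$ on $\partial\Omega$, and $f=\rho g$ for a constant vector $g$. Let $\mathcal E$ be the Baire space of $C^\infty$ embeddings of a fixed closed connected hypersurface into $\Omega$.

Fix smooth vector fields $\ell_1,\ell_2$ on $\overline\Omega$. For $\gamma\in\mathcal E$, let $\Gamma(0)$ be the image of $\gamma$. Define the initial velocity $v^0$ by
$$
-\operatorname{div}\sigma(v^0,p^0)=\ell_i\ \text{ in phase }i,\quad\operatorname{div}v^0=0,\quad[v^0]=0,\quad[\sigma(v^0,p^0)]n=0,\quad v^0|_{\partial\Omega}=0 .
$$
This keeps the initial data compatible as $\gamma$ varies. Every piecewise smooth compatible velocity arises from some $\ell_1,\ell_2$, and $\ell_i=0$ gives release from rest.

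Local strong solvability of this problem is known; see [17]. Let $T(\gamma)$ be the life span of the solution constructed in Step 1 below.

**Theorem 5.1.** *For every $\gamma\in\mathcal E$, the interface is $C^\infty$ and the solution is piecewise $C^\infty$ for $0<t<T(\gamma)$. For $\gamma$ in a residual subset of $\mathcal E$, the interface $\Gamma(t)$ contains no analytic arc for a dense set of $t\in(0,T(\gamma))$.*

*For such $\gamma$, let $\Omega'\subset\Omega$ be open and connected, and let $I\subset(0,T(\gamma))$ be an open interval during which $\Gamma(t)$ meets $\Omega'$. Then the solution is the only flow in $\Omega'\times I$ with its interface, up to adding a function of $t$ to the pressure.*

We begin with a geometric lemma. Let $A_m\subset\mathcal E$ consist of the embeddings whose image contains $c([-1/m,1/m])$ for some map $c$ that is holomorphic on $\{|s|<2/m\}$ and real for real $s$, with $|c|\le m$ and $|c'(0)|=1$. Every embedding whose image contains an analytic arc lies in some $A_m$.

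**Lemma 5.2.** *Each $A_m$ is closed and has empty interior.*

*Proof.* Closedness follows from Montel's theorem. Fix $\gamma\in\mathcal E$ and $l\ge1$. Let $\delta$ be the signed distance to the image of $\gamma$, and put $\phi(x)=\sum_{j=1}^d2^j\cos x_j$. For large $N$, the hypersurfaces $\{\delta(x)=N^{-l-1}\phi(Nx)\}$ are images of embeddings $\gamma_N$ that tend to $\gamma$ in $C^l$.

Suppose $\gamma_N\in A_m$ for all large $N$, with curves $c_N$. Then
$$
N^{l+1}\delta(c_N(s/N))=\phi(Nc_N(s/N)).
$$
By Cauchy's estimates, the derivative of order $l+2$ of the left side is $O(1/N)$. Along a subsequence, the right side converges in $C^\infty_{\rm loc}(\mathbb R)$ to $\sum_j2^j\cos(\theta_j+s\omega_j)$ with $|\omega|=1$.

This limit is a bounded polynomial, hence constant. But the terms with the largest $|\omega_j|$ cannot cancel, because $2^j>\sum_{i<j}2^i$. This is a contradiction. ∎

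We use two linear results. Let $\Sigma\subset\Omega$ be a smooth closed connected hypersurface, let $\dot\Omega=\Omega\setminus\Sigma$, and fix $q>d+2$. Put
$$
\mathbb Y=W_q^2(\dot\Omega)\cap W^1_{q,0}(\Omega),\qquad\mathcal S(V,P)=\big(-\operatorname{div}\sigma(V,P),\ \operatorname{div}V,\ [\sigma(V,P)]n\big).
$$

**(L1)** [16] The operator $\mathcal S$ is an isomorphism from $\mathbb Y\times W^1_q(\dot\Omega)/\mathbb R$ onto $L_q\times\{u\in W_q^1(\dot\Omega):\int u=0\}\times W_q^{1-1/q}(\Sigma)$. By elliptic regularity, additional piecewise Sobolev derivatives of the data give the same number of additional derivatives of the solution.

**(L2)** [15, Chapter 8] Work on the time interval $(0,1)$, and let a left subscript $0$ denote zero initial trace. Put $\mathbb F={}_0W_q^{1/2-1/(2q)}(L_q(\Sigma))\cap L_q(W_q^{1-1/q}(\Sigma))$ and $\hat W_q^{-1}=(W^1_{q'}(\Omega)/\mathbb R)^*$. Then $(V,P)\mapsto(\rho\partial_tV,0,0)+\mathcal S(V,P)$ is an isomorphism from
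$$
\{V\in{}_0W^1_q(L_q)\cap L_q(\mathbb Y),\ \ P\in L_q(W^1_q(\dot\Omega)/\mathbb R),\ \ [P]\in\mathbb F\}
$$
onto $L_q(L_q)\times\big(L_q(W^1_q(\dot\Omega))\cap{}_0W_q^1(\hat W_q^{-1})\big)\times\mathbb F$.

*Proof of Theorem 5.1.* Fix an embedding and let $\Sigma$ be its image. We identify nearby embeddings with maps on $\Sigma$.

**Step 1: analytic dependence on the data and on time.** For a bi-Lipschitz map $X\in\mathrm{id}+\mathbb Y$ of $\overline\Omega$ onto itself, put
$$
\mathcal S_X(V,P)=\big(-\operatorname{div}^X\sigma^X,\ J\operatorname{div}^XV,\ [\sigma^X]\operatorname{cof}(\nabla X)n\big).
$$
Let $\mathbb X$ be the open set of those $X$ for which the isomorphism statements (L1) and (L2) hold with $\mathcal S_X$ in place of $\mathcal S$. By a change of variables, $\mathbb X$ contains every $X$ for which $X(\Sigma)$ is smooth.

For $\ell\in L_q$, let $\mathcal W(X,\ell)$ be the velocity that solves $\mathcal S_X(V,P)=(\ell,0,0)$. It is analytic on $\mathbb X\times L_q$. The Lagrangian equations are
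$$
\partial_tX=\mathcal W(X,\ell),\qquad\ell=\rho(g-\partial_t^2X).\tag{5.1}
$$

Given $(X_0,\ell_0)$, let $(V_0,P_0)$ be the corresponding stationary solution. For $\alpha$ near $1$ and $\theta\in L_q(0,1)$, consider
$$
(\alpha^{-1}\rho\partial_sV,0,0)+\mathcal S_X(V,P)=(\rho g,0,0),\qquad X(s)=X_0+\alpha\int_0^s\theta V,\tag{5.2}
$$
with $(V-V_0,P-P_0)$ in the solution space of (L2).

Since $q>d+2$, the gradient $\nabla V$ is bounded. Hence $\nabla X$ lies in the algebra $C(W_q^1(\dot\Omega))\cap W^1_q(L_\infty)$, which multiplies $L_q(W_q^1(\dot\Omega))$, $W_q^1(L_q)$ and $\mathbb F$. Also $J\operatorname{div}^XV=\operatorname{div}(\operatorname{cof}(\nabla X)^TV)$, and the last two components of (5.2) have zero initial trace. So (5.2) is an analytic equation in the data space of (L2).

At $\theta=0$ and $\alpha=1$ this equation is affine, with invertible linear part. The implicit function theorem solves it, analytically in $(X_0,\ell_0,\alpha,\theta)$ and locally uniformly in the data, for $\theta=\mathbf 1_{[0,s_0]}$ with $s_0$ small. For $s<s_0$, the map $X(s)$ is the Lagrangian solution at time $\alpha s$.

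This solution is unique in its class. Indeed, freeze the map $X$ of another solution after a short time $s_1$, and continue $(V,P)$ by the linear problem. The result solves (5.2) with $\alpha=1$ and $\theta=\mathbf 1_{[0,s_1]}$. It tends to the solution for $\theta=0$ as $s_1\to0$, so local uniqueness in the implicit function theorem applies.

Varying $\alpha$ shows that $X(t)\in\mathbb X$ is jointly analytic in the data and in $t>0$. The state $(X(t),\ell(t))$ therefore lies in $\mathbb X\times L_q$, and we can restart from it. This defines a maximal solution. For each $t$, the data whose solution lives beyond $t$ form an open set, and the analytic dependence persists.

Now take $\ell_0=\ell_i\circ X_0$ in phase $i$, and write $\Psi_t(X_0)=X(t)$. This map is smooth. By uniqueness,
$$
\Psi_t(X_0\circ\varphi)=\Psi_t(X_0)\circ\varphi\tag{5.3}
$$
for every bi-Lipschitz relabeling $\varphi\in\mathrm{id}+\mathbb Y$ that preserves $\Sigma$. In particular, $\psi_t(\gamma):=X(t)|_\Sigma$ depends only on $\gamma=X_0|_\Sigma$.

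**Step 2: invertibility.** The operator $M_t=D\Psi_t(X_0)$ on $\mathbb Y$ is analytic in $t>0$. Since $X(t)-X_0=\int_0^tV$, we have $\|M_t-\mathrm{Id}\|\lesssim t^{1-1/q}$ for small $t$. Differentiating (5.1) gives
$$
\partial_tM_t=(D_X\mathcal W)M_t-(D_\ell\mathcal W)\,\rho\,\partial_t^2M_t .
$$
The last term is compact, because it factors through the compact embedding $\mathbb Y\subset L_q$. Variation of constants, starting from a small positive time, shows that $M_t$ is an invertible operator plus a compact one. By the analytic Fredholm theorem, $M_t$ is invertible for all $t$ outside a discrete subset of the life span.

**Step 3: smoothness.** Choose vector fields $Z_j\in C_c^\infty(\Omega)$ that are tangent to $\Sigma$ and span its tangent spaces. Let $\varphi_a$ be the time-one flow of $\sum a_jZ_j$.

Call $X$ *tangentially smooth* if $a\mapsto X\circ\varphi_a$ is $C^\infty$ near $0$ with values in $\mathbb X$. Give these maps the topology defined by all derivatives at $a=0$. Smooth maps are tangentially smooth. Conversely, tangentially smooth maps have $C^\infty$ traces on $\Sigma$, because $a\mapsto\varphi_a(y)$ is a submersion onto $\Sigma$ at $a=0$. The inclusion and the trace are both continuous.

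By (5.3) and the chain rule, $\Psi_t$ acts continuously on tangentially smooth maps. So does its local inverse, whenever $M_t$ is invertible. In particular, $\psi_t$ is continuous on its domain in $\mathcal E$. Joint smoothness in $(a,t)$ shows that $S$ is $C^\infty$ for $t>0$.

Let $D_t=\partial_t+v\cdot\nabla$. By Step 1, every pair $(D_t^jv,D_t^jp)$ is piecewise in $W_q^2\times W_q^1$, locally uniformly for $t>0$. It solves a problem of type (L1) with the smooth interface $\Gamma(t)$. The data consist of the force, of $D_t^{j+1}v$, and of commutator terms involving only $D_t^iv$ and $D_t^ip$ with $i<j$.

Suppose all these pairs lie in $W_q^m\times W_q^{m-1}$. Then (L1) and induction on $j$ put them in $W_q^{m+1}\times W_q^m$. Hence the flow is piecewise $C^\infty$.

**Step 4: category.** Let $\operatorname{Ext}:C^\infty(\Sigma)\to C_c^\infty(\Omega)$ be a continuous linear extension, and take $X_0=\mathrm{id}+\operatorname{Ext}(\gamma-\mathrm{id})$. Suppose $M_t$ is invertible. For $\eta$ near $\psi_t(\gamma)$ in $\mathcal E$, put
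$$
\gamma'=\Psi_t^{-1}\big(X(t)+\operatorname{Ext}(\eta-\psi_t(\gamma))\big)\big|_\Sigma .
$$
By Step 3, $\gamma'$ is smooth and depends continuously on $\eta$. It equals $\gamma$ when $\eta=\psi_t(\gamma)$, and $\psi_t(\gamma')=\eta$. Invertibility of $M_t$ is an open condition, so $\psi_t$ is continuous and open on a neighborhood of $\gamma$.

Let $I_0\subset(0,\infty)$ be a nondegenerate compact interval with rational endpoints. Let $\mathcal B(I_0)$ be the set of $\gamma$ such that $T(\gamma)>\max I_0$ and $\Gamma(t)$ contains an analytic arc for every $t\in I_0$.

By Step 2, each such $\gamma$ has a neighborhood on which some $\psi_t$, $t\in I_0$, is continuous and open. There $\mathcal B(I_0)$ is contained in $\bigcup_m\psi_t^{-1}(A_m)$, which is meagre by Lemma 5.2. Since $\mathcal E$ is second countable, $\mathcal B(I_0)$ is meagre.

The complement of the union of these countably many sets is the required residual set. The last assertion follows from Theorem 4.1. ∎

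## 6. Examples of non-uniqueness

**Example 1: a circle.** Let $d=2$, $f=0$ and $\Gamma(t)=\{|x|=1\}$. For every $\omega\in\mathbb R$,
$$
v=\omega x^\perp,\qquad p=\tfrac12\rho\,\omega^2(|x|^2-1)
$$
is a flow with this interface.

**Example 2: arcs in a non-analytic surface.** Let $d=3$ and $f=0$. Let $\Gamma(t)$ be the cylinder in direction $e_3$ over a smooth, nowhere analytic closed curve. Every constant multiple of $e_3$, with $p=0$, is a flow with this interface. So in three dimensions, (N) cannot be weakened to non-analyticity of the surface.

**Example 3: any analytic motion.** Let $S$ be real-analytic near a point. Prescribe on $S$ any analytic traction, and any analytic velocity with normal component $v_\Gamma$. Together with incompressibility, these determine $v$, $\nabla v$ and $p$ on each side of $S$.

Use the coordinates $(x',\zeta,t)$ with $\zeta=x_d-h(x',t)$, and put $N=(-\nabla'h,1)$. Incompressibility becomes $\partial_\zeta(v\cdot N)=-\operatorname{div}'v'$. The $N$-component of the momentum equation then gives $\partial_\zeta p$, and the first $d-1$ components give $\partial_\zeta^2v'$.

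This is a first-order Cauchy–Kovalevskaya system for $(v,\nabla'v,\partial_\zeta v',p)$. Solving it in each phase gives a flow with interface $S$ near the point. Hence there are infinitely many distinct germs of flows with this interface.

## 7. Conclusion

For two viscous fluids with known material constants, an analytic force and no surface tension, analytic arcs in the interface are the only obstruction to recovering a piecewise $C^8$ flow from the interface motion. For a drop under gravity, a generic smooth initial shape removes this obstruction on every time interval. The initial, boundary and pressure data used in [1] can then be replaced by the interface motion, and near-minimizers of the regularized loss (3.1) converge.

The convergence is qualitative. We give no rate and do not analyze the optimizer. Surface tension makes the interface analytic at positive times [14], so our criterion does not apply there. Example 3 suggests that uniqueness in that case needs information from outside the observation window.

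## References

1. Q. Zhai, P. Sun, X. Xie, X. Zhu, C.-S. Zhang, Physics-informed neural networks for solving two-phase flow problems with moving interfaces, arXiv:2604.00948.
2. A. B. Buhendwa, S. Adami, N. A. Adams, Inferring incompressible two-phase flow fields from the interface motion using physics-informed neural networks, Mach. Learn. Appl. 4 (2021).
3. Y. Gao et al., SurfPhase: 3D interfacial dynamics in two-phase flows from sparse videos, arXiv:2602.11154.
4. A. Sharma, I. I. Rypina, R. Musgrave, G. Haller, Analytic reconstruction of a two-dimensional velocity field from an observed diffusive scalar, arXiv:1904.04919.
5. C. Fabre, G. Lebeau, Prolongement unique des solutions de l'équation de Stokes, Comm. Partial Differential Equations 21 (1996).
6. M. Bellassoued, O. Imanuvilov, M. Yamamoto, Carleman estimate for the Navier–Stokes equations and an application to a lateral Cauchy problem, Inverse Problems 32 (2016), arXiv:1506.02534.
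7. S. A. Williams, Analyticity of the boundary for Lipschitz domains without the Pompeiu property, Indiana Univ. Math. J. 30 (1981).
8. F. Cakoni, M. S. Vogelius, Singularities almost always scatter: regularity results for non-scattering inhomogeneities, Comm. Pure Appl. Math. 76 (2023).
9. D. Kinderlehrer, L. Nirenberg, Regularity in free boundary problems, Ann. Scuola Norm. Sup. Pisa 4 (1977).
10. S. Angenent, Nonlinear analytic semiflows, Proc. Roy. Soc. Edinburgh Sect. A 115 (1990).
11. J. Escher, J. Prüss, G. Simonett, A new approach to the regularity of solutions for parabolic equations, in *Evolution Equations*, Dekker, 2003.
12. D. G. Ebin, J. Marsden, Groups of diffeomorphisms and the motion of an incompressible fluid, Ann. of Math. 92 (1970).
13. N. Doumèche, G. Biau, C. Boyer, On the convergence of PINNs, arXiv:2305.01240.
14. J. Prüss, G. Simonett, On the two-phase Navier–Stokes equations with surface tension, arXiv:0908.3327.
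15. J. Prüss, G. Simonett, *Moving Interfaces and Quasilinear Parabolic Evolution Equations*, Birkhäuser, 2016.
16. Y. Shibata, S. Shimizu, On a resolvent estimate of the interface problem for the Stokes system in a bounded domain, J. Differential Equations 191 (2003).
17. H. Saito, Y. Shibata, X. Zhang, Some free boundary problem for two phase inhomogeneous incompressible flow, arXiv:1811.02179.
18. A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numer. 8 (1999).
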